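# An Optimal Method for Labelling Clusterings with Overlaps and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters have no names, so set-matching comparison measures match the clusters afresh for every pair of clusterings. In this note, we show that each clustering can instead be labelled once, on its own, using shared random numbers. If no object belongs to more than $\Delta$ clusters, then the expected disagreement between two labelled clusterings is within a factor $O(\log^2\Delta)$ of their disagreement under the best matching, whatever the number of objects, clusters and outliers. We prove that every labelling method loses a factor $\Omega(\log^2\Delta)$. If the $k$ clusters must be labelled $1,\dots,k$, the optimal factor is $\Theta(\log k+\log^2\Delta)$.

## 1 Introduction

DeWolfe, Prałat and Théberge [7] compare clusterings with overlaps and outliers by matching each cluster to its most similar counterpart. They single out label invariance as the property that separates this task from comparing classifications. Their score $F^*_{wo}$ has this property, but its complement is not a metric, and their bound on the effect of moving one object depends on the reference clustering. With labels, neither difficulty arises: one simply counts the memberships on which the two sides disagree.

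This raises the question of how much label invariance really costs. Can every clustering be given labels, without looking at any other clustering, so that equal labels always give a nearly optimal matching? Such labels would turn clustering comparison into classification comparison. They would also align any number of clusterings consistently, with no reference clustering and no stored history.

In this note, we answer the question up to a constant factor. The unavoidable loss is $\Theta(\log^2\Delta)$, where $\Delta\ge2$ bounds the number of clusters containing one object. A simple randomized method attains it. No method does better, even one that sees all of the clusterings in advance.

## 2 Related Work

Aligning cluster labels is known as *label switching* for mixture models [19], *community tracking* for dynamic networks [10], and *permutation synchronization* in multi-way matching [18]. These methods align each clustering with other clusterings. For point sets, Dym et al. [8] show that a deterministic canonical ordering cannot in general be continuous. We know of no earlier labelling of individual clusterings with a polylogarithmic guarantee in terms of the overlap.

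Viewing clusters as binary vectors, the cost of the best matching is an *earth mover's distance*. Andoni et al. [1] embed this distance, on sets of $s$ points in $\{0,1\}^d$, into $\ell_1$ with distortion $O(\log s\log d)$. Chen et al. [5] and Jayaram et al. [12] obtain $\tilde O(\log s)$ approximations with data-dependent methods. Charikar [4] and Li and Anantharam [16] sample one point from each set in a coordinated way. A labelling must do more, since it has to name every point at once. Any labelling method gives an embedding into $L_1$, so the lower bound of Khot and Naor [14] implies a loss of $\Omega(\log\Delta)$. We show that the true loss is the square of this.

When all clusters are single objects and the labels are $1,\dots,k$, the problem becomes *history-independent allocation*. Berger et al. [2] achieve $O(\log k)$ expected reassignments per change, and Kuszmaul [15] proves a lower bound of $\tilde\Omega(\log k)$. Our argument gives $\Omega(\log k)$ in this case.

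Several of our tools come from this literature. Naming a set by its first element in a random order is due to Broder [3], and our shuffle is in the spirit of [2]. Refining by doubling samples of coordinates comes from [1, 5], and charging a point its average distance to the rest of its cell comes from [5]. Harmonic bounds for random coordinate cuts appear in [11]. The lower bound uses the hypercontractive argument of Kahn, Kalai and Linial [13], and an elementary relative of the Friedgut–Kalai–Naor theorem [9]. The new steps are a composition of shuffles whose costs add across levels, and a lower bound that collects a separate logarithm from each of logarithmically many scales.

## 3 The Method

As in [7], a *clustering* of a set $X$ of $n$ objects is a set of non-empty subsets of $X$, called *clusters*. Objects in no cluster are *outliers*. The *overlap* is the largest number of clusters containing one object.

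A *labelling* $\Lambda$ gives the clusters distinct labels from a countable set. We write $\Lambda_\ell$ for the cluster with label $\ell$, and set $\Lambda_\ell=\emptyset$ if $\ell$ is unused. The disagreement between two labellings is
$$\|\Lambda-\Lambda'\|=\sum_\ell|\Lambda_\ell\,\triangle\,\Lambda'_\ell| .$$
We use the same notation for lists of sets, with positions as labels.

The *matching distance* $D(\mathcal C^{(1)},\mathcal C^{(2)})$ is the minimum disagreement over all labellings of the two clusterings. It counts the moves of one object into or out of one cluster that are needed to turn $\mathcal C^{(1)}$ into $\mathcal C^{(2)}$, if clusters may be repeated along the way. For partitions, it is twice the classical transfer distance [6].

A *labelling rule* is a random map $\mathcal C\mapsto\Lambda(\mathcal C)$ that assigns a labelling to every clustering. It is *consecutive* if $\Lambda(\mathcal C)$ always uses the labels $1,\dots,|\mathcal C|$. Its *stretch* on a family of clusterings is the least $K$ such that every pair in the family satisfies
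$$\mathbb E\,\|\Lambda(\mathcal C^{(1)})-\Lambda(\mathcal C^{(2)})\|\le K\,D(\mathcal C^{(1)},\mathcal C^{(2)}).$$
The disagreement is never smaller than $D$, so a small stretch gives a two-sided approximation.

We now define our rules. All of the random choices below are independent, and are shared by all clusterings.

First, we define a *shuffle* of abstract symbols, which we call *tickets*. For every positive integer $r$ and ticket $u$, draw $U_{r,u}$ uniformly from $[0,1]$. To shuffle $z$ tickets onto an interval of $z$ positions, visit the positions in decreasing order, and give position $r$ the remaining ticket $u$ with the smallest $U_{r,u}$.

Next, we group the clusters. Draw a uniformly random order of $X$ and a uniform $\eta\in[0,1)$. The *class* of a cluster $C$ is $c=\lfloor\log_2|C|+\eta\rfloor$. Its *key* is $(c,y)$, where $y$ is the first object of $C$ in the random order. A *group* consists of the clusters with a given key. They share an object, so the size of a group is at most the overlap.

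Then, we order each group. Give each object $x$ an exponential clock $e_x$ of rate $1$, and let $R(t)=\{x:e_x\le t\}$. Draw a uniform $\theta\in[0,1)$. For a group of class $c$, set
$$t_0=0,\qquad t_j=2^{\,j-1-c+\theta}\quad(j\ge1).$$
Let $\mathcal A$ be a collection of clusters that have the same intersection with $R(t_j)$. We define a list $L_j(\mathcal A)$ of its members recursively. If $\mathcal A$ is empty or all of its members are equal, there is only one such list. Otherwise:

1. Split $\mathcal A$ into parts according to the intersection $V$ of each member with $R(t_{j+1})$.
2. Order each part using $L_{j+1}$, and give the $r$th member of part $V$ the ticket $(j,V,r)$.
3. Shuffle these tickets onto $\{1,\dots,|\mathcal A|\}$, and list the clusters in the order of their tickets.

The recursion ends because $R(t_j)=X$ for large $j$. The shuffle sees only the names and sizes of the parts, so rearranging one part disturbs nothing outside it.

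Finally, we assign labels. The *free rule* gives the label $(c,y,r)$ to the $r$th entry of $L_0(\mathcal A)$, where $\mathcal A$ is the group with key $(c,y)$. The *consecutive rule* divides $\{1,\dots,|\mathcal C|\}$ into one interval per class, with one position per cluster and with the classes in decreasing order of $c$. It then treats the free labels in each class as tickets, and shuffles them onto the interval of that class.

## 4 Properties

We begin by checking that randomness is necessary, even for partitions.

**Proposition 1.** *If $n\ge4$ is even, every deterministic labelling rule has stretch at least $n/8$ on partitions into two clusters.*

*Proof.* Let $X=\mathbb Z_n$, $I_j=\{j+1,\dots,j+n/2\}$ and $\mathcal P_j=\{I_j,X\setminus I_j\}$. Then $D(\mathcal P_j,\mathcal P_{j+1})\le4$. Since $\mathcal P_{n/2}=\mathcal P_0$ but $I_{n/2}\ne I_0$, for some $j$ the label of $I_j$ in $\mathcal P_j$ differs from the label of $I_{j+1}$ in $\mathcal P_{j+1}$. In $\mathcal P_{j+1}$, the first of these labels is unused or belongs to $X\setminus I_{j+1}$. Either way, it contributes at least $n/2$ to the disagreement. ∎

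With randomness, the dependence on $n$ disappears. Let $H_z=1+\frac12+\dots+\frac1z$, with $H_0=0$.

**Theorem 2.** *On clusterings with overlap at most $\Delta$, the free rule has stretch at most*
$$K_\Delta=7+352H_{\Delta-1}^2 .$$
*On clusterings with overlap at most $\Delta$ and at most $k$ clusters, the consecutive rule has stretch at most $K_\Delta+96H_k$.*

Neither rule needs to know $\Delta$ or $k$, and both are optimal up to a constant factor.

**Theorem 3.** *Let $\Delta,k\ge2$.*

1. *If $n\ge\Delta^4$, every labelling rule has stretch $\Omega(\log^2\Delta)$ on clusterings with at most $\Delta$ clusters, and hence on those with overlap at most $\Delta$.*
2. *If $n\ge k^{35}$, every consecutive rule has stretch $\Omega(\log k)$ on clusterings with at most $k$ clusters and no overlaps.*

The proofs are in Appendices A and B. Thus, for large $n$, the best possible stretch is $\Theta(\log^2\Delta)$. For consecutive rules and $\Delta\le k$, it is $\Theta(\log k+\log^2\Delta)$.

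*Remark.* Take any collection of clusterings with overlap at most $\Delta$, and any non-negative weights on its pairs. By Theorem 2, there is one joint labelling whose weighted disagreement is at most $K_\Delta$ times the weighted matching distance. The proof of Theorem 3 uses only the average over a fixed set of pairs, so this is also optimal. The loss therefore comes from requiring the matchings to be consistent with each other. Labelling each clustering in isolation costs only a further constant factor in the worst case.

*Remark.* The recursion has $O(\log n)$ levels in expectation, and a shuffle of $z$ tickets takes $O(z^2)$ steps. If the shared numbers are unit-cost hash values, the free rule takes expected time $O\big((\sum_{C\in\mathcal C}|C|+|\mathcal C|\Delta)\log n\big)$.

Lastly, we return to similarity scores. Recall that $F^*(A,B)=|A\cap B|/|A\cup B|$. For a labelling $\Lambda$, let
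$$M(\Lambda)=\{(x,\ell):x\in\Lambda_\ell\}\cup\{(x,\bot):x\text{ is an outlier}\},$$
where $\bot$ is not a label. Using the free rule, define
$$F^*_{\rm lab}(\mathcal C^{(1)},\mathcal C^{(2)})=\mathbb E\,F^*\big(M(\Lambda(\mathcal C^{(1)})),M(\Lambda(\mathcal C^{(2)}))\big).$$
This score involves no matching. Let $F^*_{\rm opt}$ be the largest value of $F^*(M(\Lambda),M(\Lambda'))$ over all labellings of the two clusterings.

**Corollary 4.** *The score $F^*_{\rm lab}$ has the following properties.*

1. *It lies in $[0,1]$, and $1-F^*_{\rm lab}$ is a metric. In particular, it distinguishes outliers from single object clusters.*
2. *On clusterings with overlap at most $\Delta$,*
$$1-F^*_{\rm opt}\le1-F^*_{\rm lab}\le K_\Delta(1-F^*_{\rm opt}).$$
3. *If two clusterings with overlap at most $\Delta$ differ by one move, their scores against any reference clustering differ by at most $(K_\Delta+1)/n$.*

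*Proof.* The Jaccard distance $1-F^*$ is a metric, and $M(\Lambda(\mathcal C))$ determines $\mathcal C$. Taking expectations gives the first property.

For sets $M,M'$, we have $1-F^*(M,M')=2\delta/(N+\delta)$, where $\delta=|M\triangle M'|$ and $N=|M|+|M'|$. Here $N$ does not depend on the labels, and $\delta$ is the disagreement plus the number of objects that are outliers on exactly one side. The function $2\delta/(N+\delta)$ is increasing, concave and zero at $\delta=0$. The second property follows from Theorem 2 and Jensen's inequality.

For one move, $\mathbb E\delta\le K_\Delta+1$ and $|M\cup M'|\ge n$. The triangle inequality gives the third property. ∎

## 5 Conclusion

We showed that comparing clusterings with overlaps and outliers reduces to comparing classifications, at a cost of $\Theta(\log^2\Delta)$. The guarantee holds in expectation for each pair, and we have not optimized the constants. For unrestricted labels, our hard examples have many nearly identical clusters. It would be interesting to know the best stretch when the clusters within each clustering are well separated.

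## Appendix A: Proof of Theorem 2

We prove three lemmas about the steps of the method, and then combine them. Throughout this appendix, collections of clusters may contain repeats. The rules apply to them without change.

**Lemma 5.** *Shuffle $z\ge1$ tickets onto $\{p+1,\dots,p+z\}$. Now either (a) add one ticket and the position $p+z+1$, or (b) keep the tickets and shift the interval up by one. In both cases, each old ticket changes position with probability at most $2H_z/z$.*

*Proof.* The old tickets are exchangeable. It is therefore enough to show that, in expectation, at most $2H_z$ old positions lose their ticket. The new shuffle fills $p+z+1$ first. After that, we run the two shuffles side by side.

In case (a), we claim that at position $p+r$ the sets of remaining tickets are equal, or have the form $T\cup\{u\}$ and $T\cup\{v\}$ with $|T|=r-1$. This holds for $r=z$. If the smallest ticket of the union is in $T$, both shuffles take it. Otherwise, one shuffle is left with $T$ and the other with a set differing from $T$ by at most one exchange. This proves the claim, and shows that the choices differ with probability at most $2/(r+1)$. The sum over $r$ is at most $2H_z$.

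In case (b), at position $p+r$ with $r\ge2$, the old shuffle has $r$ tickets left and the new shuffle has all but one of them. This relation persists whichever ticket is smallest. The choices differ only if the extra ticket is smallest, which has probability $1/r$. Including position $p+1$, the sum is $H_z$. ∎

For the next two lemmas, fix a collection $\mathcal A$ and a set $C$, and write $H=H_{|\mathcal A|}$. Let $\mathcal A(t)$ consist of the members of $\mathcal A$ that agree with $C$ on $R(t)$. Let $g(t)$ be the average of $|A\triangle C|$ over $A\in\mathcal A(t)$, or $0$ if $\mathcal A(t)$ is empty.

**Lemma 6.** *For every object $x$,*
$$\int_0^\infty\mathbb E\,g(t)\,dt\le H\qquad\text{and}\qquad\int_0^\infty\mathbb E\big[\mathbf 1_{\{e_x\le2t\}}\,g(t)\big]\frac{dt}t\le2H .$$

*Proof.* Let $N(t)=|\mathcal A(t)|$, and suppose $N(t)>0$. Each object $y\notin R(t)$ joins $R(t)$ at rate $1$. This removes the $n_y$ members of $\mathcal A(t)$ that disagree with $C$ at $y$, and so lowers $H_{N(t)}$ by at least $n_y/N(t)$. Since $\sum_yn_y=N(t)g(t)$, we get
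$$-\frac d{dt}\,\mathbb E\,H_{N(t)}\ge\mathbb E\,g(t).$$
Integrating gives the first bound.

Define $g'$ like $g$, but starting from the members of $\mathcal A$ that agree with $C$ at $x$. Then $g'$ is independent of $e_x$, and $g(t)=g'(t)$ when $e_x\le t$. Also, given $R(t)$, the event $t<e_x\le2t$ has probability at most $t$. Hence
$$\mathbb E\big[\mathbf 1_{\{e_x\le2t\}}\,g(t)\big]\le t\,\mathbb E\,g'(t)+t\,\mathbb E\,g(t).$$
Applying the first bound to $g$ and $g'$ finishes the proof. ∎

We write $\mathcal A+C$ for $\mathcal A$ with $C$ added, and $(L,C)$ for the list $L$ with $C$ appended.

**Lemma 7.** *Order collections using the times $t_j$ of class $c$. Suppose that $C$ and all members of $\mathcal A$ have size at most $2^{c+1}$. Then*
$$\mathbb E\,\|L_0(\mathcal A+C)-(L_0(\mathcal A),C)\|\le22H^2\,2^c. \tag{1}$$
*If $x\notin C$ and $\tilde C=C\cup\{x\}$ also has size at most $2^{c+1}$, then*
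$$\mathbb E\,\|L_0(\mathcal A+C)-L_0(\mathcal A+\tilde C)\|\le1+88H^2. \tag{2}$$

*Proof.* Both bounds are immediate if $\mathcal A$ is empty, so assume $H\ge1$. Steps 1–3 of the recursion also return the correct list when all members are equal, so we may use them at every level.

Condition on the clocks and on $\theta$. Let $\mathcal A_j=\mathcal A(t_j)$ and
$$I_j(C)=\|L_j(\mathcal A_j+C)-(L_j(\mathcal A_j),C)\|.$$
For large $j$, every member of $\mathcal A_j$ equals $C$, so $I_j(C)=0$.

At level $j$, the tickets of $\mathcal A_j+C$ are those of $\mathcal A_j$ together with one new ticket,
$$\big(j,\ C\cap R(t_{j+1}),\ |\mathcal A_{j+1}|+1\big).$$
Form an intermediate list $L^*$ by shuffling the enlarged set of tickets, while leaving every old ticket with its old cluster and giving the new ticket to $C$.

The lists $L^*$ and $L_j(\mathcal A_j+C)$ have the same tickets in the same positions. They differ only in how the part containing $C$ is assigned to its tickets, so their distance is $I_{j+1}(C)$.

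The lists $L^*$ and $(L_j(\mathcal A_j),C)$ have the same clusters on the same tickets. At each position where the tickets differ, use $|A\triangle B|\le|A\triangle C|+|B\triangle C|$. Their distance is then at most twice the sum of $|A\triangle C|$ over the members $A\in\mathcal A_j$ whose tickets moved.

The shuffle at level $j$ is independent of the deeper shuffles, which decide the cluster on each ticket. Lemma 5(a) therefore gives
$$\mathbb E_U I_j(C)\le\mathbb E_U I_{j+1}(C)+4H\,g(t_j),$$
where $\mathbb E_U$ averages over the shuffles. Iterating,
$$\mathbb E_U I_j(C)\le4H\sum_{i\ge j}g(t_i). \tag{3}$$

We have $g(0)\le2^{c+2}$. Moreover, for any non-negative measurable function $\phi$,
$$\mathbb E_\theta\sum_{i\ge1}\phi(t_i)=\frac1{\ln2}\int_{2^{-c}}^\infty\phi(t)\frac{dt}t. \tag{4}$$
By (3), (4) and Lemma 6,
$$\mathbb E\,I_0(C)\le4H\Big(2^{c+2}+\frac{2^cH}{\ln2}\Big)\le22H^2\,2^c,$$
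which is (1).

For (2), let $j$ satisfy $t_j<e_x\le t_{j+1}$. The sets $C$ and $\tilde C$ agree on $R(t_j)$, so both computations shuffle the same tickets at all levels before $j$. It follows that
$$\|L_0(\mathcal A+C)-L_0(\mathcal A+\tilde C)\|=\|L_j(\mathcal A_j+C)-L_j(\mathcal A_j+\tilde C)\|\le I_j(C)+1+I_j(\tilde C).$$
Now $i\ge j$ exactly when $e_x\le t_{i+1}$. Also, $\mathbb P(e_x\le t_1)\le2^{1-c}$, and $t_{i+1}=2t_i$ for $i\ge1$. By (3), (4) and the second bound of Lemma 6,
$$\mathbb E\,I_j(C)\le4H\Big(2^{1-c}\,2^{c+2}+\frac{2H}{\ln2}\Big)\le44H^2.$$
The same argument applies to $\tilde C$, which proves (2). ∎

*Proof of Theorem 2.* Take labellings of the two clusterings that attain $D$. Pass from one to the other in $D$ moves, making all removals before all additions. The bounds on the overlap and on the number of clusters hold throughout. By the triangle inequality, it suffices to bound the expected disagreement caused by one move.

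By symmetry, suppose the move replaces $C$ by $\tilde C=C\cup\{x\}$, where $C=\emptyset$ if a cluster is created. Let $m=|\tilde C|$ and $H=H_{\Delta-1}$. Condition on the choices that define the keys. In any group containing $C$ or $\tilde C$ there are at most $\Delta-1$ other clusters, and clusters of class $c$ have size less than $2^{c+1}$.

**Case 1: $C$ and $\tilde C$ have the same key.** Only one group changes, and the set of free labels in use stays the same. By (2), the expected disagreement under either rule is at most $1+88H^2$.

**Case 2: the keys differ, or $C=\emptyset$.** This case has probability at most $3/m$. That is trivial for $m=1$. For $m\ge2$, the first objects differ with probability $1/m$, and the classes differ with probability $\log_2\frac m{m-1}\le\frac2m$.

We treat the move as a deletion of $C$, if it is non-empty, followed by an insertion of $\tilde C$. A deletion is an insertion in reverse. So consider inserting a cluster $B$ of class $c$, and note that $2^c\le2|B|$.

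Under the free rule, appending $B$ to the list of its group costs $|B|$. By (1), passing to the correct list costs at most $44H^2|B|$ more in expectation.

Under the consecutive rule, appending $B$ can also move other clusters. The interval of class $c$ gains a position, the intervals of smaller classes shift up by one, and larger classes are unaffected. By Lemma 5, at most $2H_k$ clusters of each class move in expectation. A moved cluster contributes at most twice its size, and clusters of class $c-i$ have size less than $2^{1-i}|B|$. The additional expected cost is thus at most
$$2\cdot2H_k\sum_{i\ge0}2^{1-i}|B|=16H_k|B|.$$
Passing to the correct list then leaves all tickets in place, and costs the same as under the free rule.

Combining the cases, one move has expected cost at most
$$1+88H^2+\frac3m\cdot2m\,(1+44H^2)=7+352H^2$$
under the free rule. The consecutive rule adds at most $\frac3m\cdot2m\cdot16H_k=96H_k$. ∎

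## Appendix B: Proof of Theorem 3

We first prove a lower bound for ordering random points of a cube, and then transfer it to clusterings. The idea is that, if all but $2m$ of the points are fixed, at least $2m$ positions remain undecided. These positions depend jointly on both halves of the remaining points. Joint dependence forces Fourier weight that can be added over different scales $m$ with only bounded overcounting.

Let $s$ be large, $d=\lceil48\ln s\rceil$ and $Q=\{0,1\}^d$. By Hoeffding's inequality, a uniform point of $Q$ is within Hamming distance $d/4$ of a given point with probability at most $e^{-d/8}\le s^{-6}$. Throughout, $x=(x_1,\dots,x_s)$ is uniform in $Q^s$.

An *arrangement* is a map $\tau:Q^s\to Q^s$ such that $\tau(x)$ is a reordering of $x$ that depends only on the multiset $\{x_1,\dots,x_s\}$. Let $f_{\ell,q}(x)\in\{0,1\}$ be bit $q$ of the point $\tau_\ell(x)$. Each $f_{\ell,q}$ is symmetric in the $s$ points.

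We use the Fourier–Walsh expansion, indexed by sets $S\subseteq[s]\times[d]$, and define the measure
$$w(S)=\frac1{sd}\sum_{\ell,q}\hat f_{\ell,q}(S)^2 .$$
For $Y\subseteq[s]$, let $S_Y=S\cap(Y\times[d])$. Let $b(S)$ be the number of $i$ with $S_{\{i\}}\ne\emptyset$.

Obtain $x'$ from $x$ by flipping one uniformly chosen bit, and $x''$ by resampling one uniformly chosen point. Parseval's identity gives
$$\mathbb E\|\tau(x)-\tau(x')\|=4\sum_S|S|\,w(S),\qquad\mathbb E\|\tau(x)-\tau(x'')\|=2d\sum_Sb(S)\,w(S). \tag{5}$$

**Lemma 8.** *Let $y,z$ be independent and identically distributed, and let $f(y,z)=f(z,y)\in\{0,1\}$. Write*
$$f=\mathbb Ef+g(y)+g(z)+r(y,z),\qquad\text{where }g(y)=\mathbb E[f\mid y]-\mathbb Ef.$$
*Then $\|r\|_2^2\ge(\operatorname{Var}(f)/3)^4$.*

*Proof.* Take independent copies $y',z'$, and put
$$\alpha=f(y,z)-f(y',z),\qquad\beta=f(y,z)-f(y,z'),$$
$$\gamma=f(y,z)-f(y',z)-f(y,z')+f(y',z').$$
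If $\alpha\beta\ne0$, then $f(y',z)=f(y,z')=1-f(y,z)$, which forces $|\gamma|\ge1$. Hence $|\alpha\beta|\le|\gamma|$.

Let $\alpha_0=g(y)-g(y')$ and $\beta_0=g(z)-g(z')$. Since $r$ has mean zero in each variable,
$$\|\gamma\|_2=2\|r\|_2,\qquad\|\alpha-\alpha_0\|_2=\|\beta-\beta_0\|_2=\sqrt2\,\|r\|_2.$$
The variables $\alpha,\beta,\alpha_0,\beta_0$ lie in $[-1,1]$, and $\alpha_0,\beta_0$ are independent. Therefore
$$4\|g\|_2^4=\mathbb E\,\alpha_0^2\beta_0^2\le\mathbb E|\alpha_0\beta_0|\le\mathbb E\big(|\gamma|+|\alpha-\alpha_0|+|\beta-\beta_0|\big)\le5\|r\|_2 .$$
Using $\|r\|_2\le1/2$, we conclude that $\operatorname{Var}(f)=2\|g\|_2^2+\|r\|_2^2\le3\|r\|_2^{1/2}$. ∎

**Lemma 9.** *Let $c_0=192^{-4}$. For every arrangement and all disjoint $Y,Z\subseteq[s]$ of size $m$,*
$$w\{S:S_Y\ne\emptyset,\ S_Z\ne\emptyset\}\ge c_0\,m/s .$$

*Proof.* Condition on the $s-2m$ points outside $Y\cup Z$. Call these points *fixed* and the others *free*. With probability at least $1/2$, the fixed points are pairwise more than $d/4$ apart. Assume this holds.

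Call a position $\ell$ *stable* if the conditional variances satisfy $\sum_q\operatorname{Var}(f_{\ell,q})\le d/64$. For a stable $\ell$, let $v\in Q$ consist of the most likely value of each bit of $\tau_\ell$. A bit misses its most likely value with probability at most twice its variance. So the expected distance from $\tau_\ell$ to $v$ is at most $d/32$, and $\tau_\ell$ lies in the ball of radius $d/8$ about $v$ with probability at least $3/4$.

This ball contains at most one fixed point, and it contains a free point with probability at most $s^{-5}<1/4$. Thus, there is a fixed point which, with probability greater than $1/2$, occupies position $\ell$ and occurs only once in $x$. Two stable positions cannot have the same such point. Hence at least $2m$ positions are not stable.

Apply Lemma 8 to each $f_{\ell,q}$ as a function of $(x_Y,x_Z)$, and call the remainder $r_{\ell,q}$. By convexity, every position that is not stable satisfies
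$$\frac1d\sum_q\|r_{\ell,q}\|_2^2\ge\Big(\frac1{3\cdot64}\Big)^4=c_0.$$
Averaged over the fixed points, $\|r_{\ell,q}\|_2^2$ is the sum of $\hat f_{\ell,q}(S)^2$ over the sets with $S_Y\neq\emptyset$ and $S_Z\ne\emptyset$. The required weight is therefore at least $\frac12\cdot\frac{2m}s\cdot c_0$. ∎

Next, we show that little weight lies on sets for which $S_Y$ is non-empty but small. We use the Bonami–Beckner inequality [17, Chapter 9]: every real function $\phi$ on a discrete cube with the uniform measure satisfies
$$\sum_S3^{-|S|}\hat\phi(S)^2\le\|\phi\|_{4/3}^2. \tag{6}$$

**Lemma 10.** *Let $h=\frac18\log_3s$. For every arrangement and every $Y\subseteq[s]$ of size $m\ge\sqrt s$,*
$$w\{S:1\le|S_Y|\le h\}\le4m^{-1/6}\cdot\frac ms\sum_S|S|\,w(S).$$

*Proof.* Fix the points outside $Y$, and let $f$ be the resulting restriction of $f_{\ell,q}$. Let $J_i$ be the probability that flipping input bit $i$ changes $f$, and let $J=\sum_iJ_i$. Since $f$ is symmetric in $m$ points, $J_i\le J/m$.

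Applying (6) to the difference between $f$ and $f$ with bit $i$ flipped gives
$$4\sum_{S\ni i}3^{-|S|}\hat f(S)^2\le J_i^{3/2}.$$
As $3^h=s^{1/8}\le m^{1/4}$, summing over $i$ yields
$$W:=\sum_{1\le|S|\le h}\hat f(S)^2\le3^h\sum_iJ_i^{3/2}\le m^{-1/4}J^{3/2}.$$
Since $W\le1$, it follows that $W\le W^{2/3}\le m^{-1/6}J$.

Now average over the points outside $Y$. The mean of $W$ is the weight of $f_{\ell,q}$ on the sets with $1\le|S_Y|\le h$. By symmetry, the mean of $J$ is $4\frac ms\sum_S|S|\hat f_{\ell,q}(S)^2$. Averaging over $\ell$ and $q$ finishes the proof. ∎

**Lemma 11.** *Every arrangement satisfies*
$$\sum_Sb(S)\,w(S)=\Omega(\log s)\qquad\text{and}\qquad\sum_S|S|\,w(S)=\Omega(\log^2s).$$

*Proof.* Call $m$ a *scale* if it is a power of two in $[\sqrt s,s/2]$. There are $\Omega(\log s)$ scales. Given numbers $a_i(S)\ge0$, write $a_Y(S)=\sum_{i\in Y}a_i(S)$ and $a(S)=a_{[s]}(S)$. Suppose that, for every scale $m$ and all disjoint $Y,Z$ of size $m$,
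$$w\{S:a_Y(S)\ge1,\ a_Z(S)\ge1\}\ge\frac{c_0m}{2s}. \tag{7}$$
We claim that $\sum_Sa(S)w(S)=\Omega(\log s)$.

Choose $Y$ and $Z$ uniformly at random, and let $\lambda_m=m\,a(S)/s$. For fixed $S$,
$$\mathbb E\,a_Y(S)a_Z(S)=\frac{m^2}{s(s-1)}\sum_{i\ne j}a_i(S)a_j(S)\le2\lambda_m^2 .$$
So $S$ belongs to the set in (7) with probability at most $\min\{1,2\lambda_m^2\}$. Averaging (7) and multiplying by $s/m$ gives
$$\frac{c_0}2\le\sum_{S:\,a(S)>0}w(S)\,a(S)\min\Big\{\frac1{\lambda_m},\,2\lambda_m\Big\}.$$
For fixed $S$, the value $\lambda_m$ doubles from one scale to the next. The minimum therefore sums to at most $4$ over the scales with $\lambda_m\le1$, and to at most $2$ over the rest. Summing over all scales proves the claim.

For the first bound, take $a_i(S)=\mathbf 1_{\{S_{\{i\}}\ne\emptyset\}}$. Then $a(S)=b(S)$, and (7) follows from Lemma 9.

For the second bound, we may assume $\sum_S|S|w(S)\le\ln^2s$. By Lemma 10, the sets with $1\le|S_Y|\le h$ or $1\le|S_Z|\le h$ have weight at most $8s^{-1/12}(\ln^2s)\,m/s$. For large $s$, this is below $c_0m/(2s)$. Lemma 9 now gives (7) with $a_i(S)=|S_{\{i\}}|/h$. Hence $\sum_S|S|w(S)=\Omega(h\log s)=\Omega(\log^2s)$. ∎

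*Proof of Theorem 3.* The stretch is always at least $1$, so we may assume that $\Delta$ and $k$ are large. Call $x\in Q^s$ *proper* if its points are distinct. This fails with probability at most $s^{-4}$.

**Part 1.** Let $s=\Delta$, and suppose a rule has stretch $K\le\ln^2s$, as otherwise we are done. Choose a set $X_0$ of $s^3$ objects, and identify $Q$ with the subsets of $d$ further objects. For proper $x$, let
$$\mathcal C(x)=\{X_0\cup x_1,\dots,X_0\cup x_s\}.$$
This clustering has $s$ clusters, and $D(\mathcal C(x),\mathcal C(x'))\le1$ when $x$ and $x'$ are both proper. We can therefore fix the random choices of the rule so that
$$\mathbb E\big[\mathbf 1_{\{x,x'\text{ proper}\}}\,\|\Lambda(\mathcal C(x))-\Lambda(\mathcal C(x'))\|\big]\le K .$$

Let $N(x)$ be the set of labels used for $\mathcal C(x)$, with $N(x)=\emptyset$ if $x$ is not proper. A label used on only one side contributes at least $s^3$ to the disagreement, so
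$$\mathbb P\big(N(x)\ne N(x')\big)\le Ks^{-3}+2s^{-4}.$$
Let $y$ be an independent copy of $x$. Replacing the bits of $x$ by those of $y$ one at a time shows that
$$\mathbb P\big(N(x)\ne N(y)\big)\le\varepsilon:=sd\,(Ks^{-3}+2s^{-4}).$$
Hence some set $N^*$ satisfies $\mathbb P(N(x)\ne N^*)\le\varepsilon$. Since $\varepsilon=o(1)$, this set is non-empty and so consists of $s$ labels. Identify them with $[s]$.

When $N(x)=N^*$, let $\tau(x)$ list the points in the order of their labels. Otherwise, let it list them lexicographically. This is an arrangement, and
$$\mathbb E\|\tau(x)-\tau(x')\|\le K+2\varepsilon sd=K+o(1).$$
By (5) and Lemma 11, $K=\Omega(\log^2\Delta)$.

**Part 2.** Let $s=k$, and suppose a consecutive rule has stretch $K$. Since $2^d\le k^{35}$, we may identify $Q$ with a set of objects. For proper $x$, let
$$\mathcal C(x)=\{\{x_1\},\dots,\{x_s\}\}.$$
If $x$ and $x''$ are proper, then $D(\mathcal C(x),\mathcal C(x''))\le2$, and the disagreement is twice the number of labels whose cluster changes.

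Let $\tau(x)$ list the points in the order of their labels when $x$ is proper, and lexicographically otherwise. For some outcome of the rule's random choices, $\tau(x)$ and $\tau(x'')$ differ in at most $K+2s^{-3}$ positions in expectation. Thus,
$$\mathbb E\|\tau(x)-\tau(x'')\|\le d\,(K+2s^{-3}).$$
By (5) and Lemma 11, $K=\Omega(\log k)$. ∎
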